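# A short coupling proof of a Wasserstein bound for non-linear Gaussian filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karvonen and Särkkä bound the Wasserstein distance between the joint law of state and measurement and its Gaussian filter approximation by a sum $C_1+C_2$. Their argument rests on a second-order Poincaré inequality. We prove the bound by applying the ordinary Poincaré inequality once, to an explicit coupling. The proof shows that $C_2$ alone bounds the distance, even in the quadratic Wasserstein metric and with only one derivative. We also show that the intermediate estimate involving $C_1$ lacks a normalisation, and we prove a corrected form of it.

**Index Terms.** Gaussian filtering, Wasserstein distance, coupling, Poincaré inequality

## I. Introduction

A Kalman filter can be applied to a non-linear model by substituting, at each stage, a Gaussian distribution with matching first two moments. The result is called a *Gaussian filter*, and the unscented and cubature filters are numerical implementations of it. This article concerns the error that the substitutions cause during a single time-step.

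### A. Prior work and contributions

Let $Z$ be the state–measurement pair and $\widetilde Z$ its Gaussian filter approximation. Morelande and García-Fernández [1] found their Kullback–Leibler divergence in the case of a Gaussian prediction. Karvonen and Särkkä [2, Thm. 8] allowed non-linear dynamics as well. Their main result is

$$d_{\mathrm W}(Z,\widetilde Z)\le C_1+C_2, \tag{1}$$

with explicit constants recalled in Section V. They pass through the Gaussian vector $\operatorname{pr}Z$ that has the mean and covariance of $Z$, and their theorem also records the two intermediate estimates

$$d_{\mathrm W}(Z,\operatorname{pr}Z)\le C_1, \tag{2}$$

$$d_{\mathrm W}(\operatorname{pr}Z,\widetilde Z)\le C_2. \tag{3}$$

For (2) they invoke the multivariate second-order Poincaré inequality of Nourdin, Peccati and Reinert [3, Thm. 7.1], which is proved with Stein's method and Malliavin calculus. For (3) they use the formula for the quadratic Wasserstein distance between Gaussians [4]. Both steps also use the two-sided covariance bounds of Cacoullos [5]. We know of no other proof of (1).

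We compare $Z$ with $\widetilde Z$ directly. Theorem 2 shows that

$$d_{\mathrm W}(Z,\widetilde Z)\le \mathcal W_2(Z,\widetilde Z)\le C_2$$

under weaker hypotheses than those of [2]. This contains (1), and the same coupling gives (3). The only tools are the polar decomposition of a matrix and the scalar Gaussian Poincaré inequality, whose short proof is included.

Estimate (2) is not needed, and as printed it is false for general covariances (Proposition 3). Proposition 4 proves it in correctly normalised form, and in the printed form when the prior and process noise covariances have norm at most one.

The ingredients are known. A Poincaré inequality is applied to the displacement of a transport map in, for example, the work of Fathi, Indrei and Ledoux [6, proof of Thm. 5]. Aligning two covariance factors by a polar decomposition is the standard way to couple Gaussian vectors optimally [7], [8]. Proposition 4 uses statistical linear regression, which is familiar in filtering [9]. Our observation is that the first two devices, applied to the model map and its mean Jacobian, produce exactly the constant $C_2$.

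### B. Notational conventions

We write $J_u$ for a Jacobian and $H_{u_i}$ for the Hessian of a component. The symbol $\|\cdot\|$ means the Euclidean norm for vectors and the spectral norm for matrices. The Frobenius norm is $\|A\|_F=(\operatorname{tr}AA^\top)^{1/2}$. For a random vector or matrix, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Matrix square roots are positive-semidefinite.

A matrix $A$ with at least as many columns as rows has a *polar decomposition*

$$A=\sqrt{AA^\top}\,Q,\qquad QQ^\top=I.$$

Indeed, if $A=O_1DO_2$ is a thin singular value decomposition, with $O_1$ and $D$ square, take $Q=O_1O_2$.

## II. Non-linear Gaussian filtering

The model is

$$X=f(X_p)+U,\qquad Y=h(X)+V,$$

where $f\colon\mathbb R^n\to\mathbb R^n$ and $h\colon\mathbb R^n\to\mathbb R^m$. The vectors $X_p\sim\mathcal N(m_p,P_p)$, $U\sim\mathcal N(0,\Sigma_U)$ and $V\sim\mathcal N(0,\Sigma_V)$ are independent and have positive-definite covariances.

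For a square-integrable random vector $\xi$, let $\operatorname{pr}\xi$ be a Gaussian vector with the same mean and covariance. The exact Gaussian filter takes $\widetilde X=\operatorname{pr}X$, independent of $V$, and approximates $Z=(X,Y)$ by

$$\widetilde Z=(\widetilde X,\widetilde Y)=\operatorname{pr}\big(\widetilde X,\,h(\widetilde X)+V\big).$$

As in [2], the moments that define the filter are understood to exist. Thus $\widetilde Z$ is Gaussian with mean $(\mathbb EX,m_{\widetilde Y})$, and its covariance has diagonal blocks $P_X=\operatorname{Cov}(X)$ and $P_{\widetilde Y}=\operatorname{Cov}(\widetilde Y)$. We set $L=\operatorname{Cov}(\widetilde Z)^{1/2}$.

Following [2], collect the inputs into the Gaussian vector $W=(X_p,U,V)$, whose covariance is $\Sigma=\operatorname{diag}(P_p,\Sigma_U,\Sigma_V)$. Then $Z=g(W)$, where

$$g(x_1,x_2,x_3)=\big(f(x_1)+x_2,\ h(f(x_1)+x_2)+x_3\big).$$

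In terms of the standard Gaussian vector $N=\Sigma^{-1/2}(W-\mathbb EW)$ in $\mathbb R^{2n+m}$,

$$Z=G(N),\qquad G(x)=g(\mathbb EW+\Sigma^{1/2}x).$$

## III. Wasserstein distance

A *coupling* of $\xi$ and $\eta$ is a pair $(\xi',\eta')$ on one probability space whose components have the laws of $\xi$ and $\eta$. The Wasserstein distances are

$$\mathcal W_p(\xi,\eta)=\inf\|\xi'-\eta'\|_p,$$

the infimum running over all couplings, and $d_{\mathrm W}=\mathcal W_1$. The Cauchy–Schwarz inequality gives $d_{\mathrm W}\le\mathcal W_2$. To bound both distances it is therefore enough to estimate the mean-square error of one coupling.

## IV. The Poincaré inequality

The next lemma is classical, and we give Chernoff's proof by Hermite expansion [10]. Part (a) is the Poincaré inequality. Part (b) belongs to a standard family of higher-order variants (see [11]) and is used only in Proposition 4.

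**Lemma 1.** *Let $N$ be standard Gaussian in $\mathbb R^k$. Let $u\colon\mathbb R^k\to\mathbb R^d$ be differentiable, with $u(N)$ and $J_u(N)$ square-integrable.*

*(a) We have*

$$\mathbb E\|u(N)\|^2\le\|\mathbb Eu(N)\|^2+\mathbb E\|J_u(N)\|_F^2 .$$

*(b) Suppose also that $u$ is twice differentiable with square-integrable Hessians. Let $R$ be $u(N)$ minus its $L^2$-projection onto the affine functions of $N$. Then*

$$2\,\mathbb E\|R\|^2\le\sum_{i=1}^d\mathbb E\|H_{u_i}(N)\|_F^2 .$$

*Proof.* Both claims add over components, so let $d=1$. The normalised Hermite polynomials $\psi_\alpha$, $\alpha\in\mathbb N_0^k$, form an orthonormal basis of $L^2$ for the standard Gaussian density $\varphi$. They satisfy $x_j\psi_\alpha-\partial_j\psi_\alpha=\sqrt{\alpha_j+1}\,\psi_{\alpha+e_j}$. With $c_\alpha=\mathbb E[u(N)\psi_\alpha(N)]$, integration by parts gives

$$\mathbb E[\partial_ju(N)\,\psi_\alpha(N)]=\sqrt{\alpha_j+1}\,c_{\alpha+e_j}.$$

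There is no boundary term: on almost every line parallel to $e_j$, the function $u\psi_\alpha\varphi$ is everywhere differentiable, and both it and its derivative are integrable. By Parseval's identity,

$$\mathbb E\|\nabla u(N)\|^2=\sum_\alpha|\alpha|\,c_\alpha^2\ \ge\ \sum_{\alpha\ne0}c_\alpha^2=\operatorname{Var}u(N),$$

which is (a). Applying the first equality to each $\partial_ju$ and summing over $j$ gives

$$\mathbb E\|H_u(N)\|_F^2=\sum_\alpha|\alpha|(|\alpha|-1)\,c_\alpha^2\ \ge\ 2\sum_{|\alpha|\ge2}c_\alpha^2=2\,\mathbb ER^2,$$

which is (b). ∎

## V. Wasserstein bounds for Gaussian filters

### A. The constants

Write $J=J_g(W)$ and define

$$S=\mathbb E[J]\,\Sigma\,\mathbb E[J]^\top,\qquad M=\mathbb E[J\Sigma J^\top],$$

$$D_1=\sum_{i=1}^{n+m}\|\nabla g_i(W)\|_4,\qquad D_2=\sum_{i=1}^{n+m}\|H_{g_i}(W)\|_4 .$$

The hypothesis of [2, Thm. 8] is $g\in\mathcal L(W)$. This means that $g$ is twice differentiable and that $\|g(W)\|_4$, $D_1$ and $D_2$ are finite. The constants in (1) are

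$$C_1=\frac3{\sqrt2}\,\|S^{-1}\|\,\|M\|^{1/2}D_1D_2, \tag{4}$$

$$C_2=\Big[\|\mathbb EZ-\mathbb E\widetilde Z\|^2+\operatorname{tr}M+\operatorname{tr}L^2-2\operatorname{tr}\sqrt{LSL}\,\Big]^{1/2}. \tag{5}$$

In [2] they are written out block by block, using

$$J=\begin{pmatrix}J_f(X_p)&I&0\\ J_h(X)J_f(X_p)&J_h(X)&I\end{pmatrix}. \tag{6}$$

The two notations correspond as follows.

- The three block columns of $J$ contribute to $S$ the matrices called $A_1$, $B_1$ and $C_V$ in [2], so $S=A_1+B_1+C_V$.
- The first two block columns together contribute $A_2$ to $M$, so $M=A_2+C_V$ and $\operatorname{tr}M=\operatorname{tr}A_2+\operatorname{tr}\Sigma_V$.
- Splitting $D_1$ and $D_2$ into the terms with $i\le n$ and $i>n$ gives the gradient and Hessian factors of $C_1$ in [2].
- By Section II, $\operatorname{tr}L^2=\operatorname{tr}P_X+\operatorname{tr}P_{\widetilde Y}$ and $\|\mathbb EZ-\mathbb E\widetilde Z\|=\|\mathbb EY-m_{\widetilde Y}\|$.

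The matrix $S$ is invertible because the last two block columns of $\mathbb E[J]$ form a triangular matrix with unit diagonal.

### B. The main theorem

**Theorem 2.** *Suppose that $g$ is differentiable and that $g(W)$ and $J_g(W)$ are square-integrable. Then*

$$\mathcal W_2(Z,\widetilde Z)\le C_2\qquad\text{and}\qquad\mathcal W_2(\operatorname{pr}Z,\widetilde Z)\le C_2 .$$

*In particular, (1) and (3) hold whenever $g\in\mathcal L(W)$.*

*Proof.* We build a copy of $\widetilde Z$ from the same vector $N$ that generates $Z=G(N)$. The Jacobian $J_G(N)=J\Sigma^{1/2}$ has mean $B=\mathbb E[J]\Sigma^{1/2}$, and $BB^\top=S$. The $(n+m)\times(2n+m)$ matrix $LB$ therefore has a polar decomposition

$$LB=\sqrt{LSL}\;Q,\qquad QQ^\top=I .$$

The Gaussian vector $Z'=\mathbb E\widetilde Z+LQN$ has covariance $L^2$, so it has the law of $\widetilde Z$. Lemma 1(a), applied to $u(x)=G(x)-\mathbb E\widetilde Z-LQx$, gives

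$$
\begin{aligned}
\mathbb E\|Z-Z'\|^2
&\le\|\mathbb EZ-\mathbb E\widetilde Z\|^2+\mathbb E\|J\Sigma^{1/2}-LQ\|_F^2\\
&=\|\mathbb EZ-\mathbb E\widetilde Z\|^2+\operatorname{tr}M+\operatorname{tr}L^2-2\operatorname{tr}(LBQ^\top)\\
&=C_2^2,
\end{aligned}
$$

since $LBQ^\top=\sqrt{LSL}$. This is the first bound.

The quantity $\mathbb E\|Z-Z'\|^2$ depends only on the mean and covariance of the pair $(Z,Z')$. Hence $\operatorname{pr}(Z,Z')$ is a coupling of $\operatorname{pr}Z$ and $\widetilde Z$ with the same mean-square error. This is the second bound. ∎

If $f$ and $h$ are affine, then $J$ is constant and $Z$ has the law of $\widetilde Z$. In that case $M=S=L^2$ and $C_2=0$.

### C. The intermediate estimate

The proof of (1) is complete. It remains to settle (2), which in its printed form is incompatible with a change of units.

**Proposition 3.** *Take any model with $g\in\mathcal L(W)$ for which $Z$ is not Gaussian. Replace $W$, $f$ and $h$ by $tW$, $tf(\cdot/t)$ and $th(\cdot/t)$. For all sufficiently large $t$, the new model satisfies the hypothesis of [2, Thm. 8] and violates (2).*

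*Proof.* The vector $Z$ becomes $tZ$, the matrix $J$ is unchanged, and the Hessians $H_{g_i}(W)$ are divided by $t$. The hypothesis is thus preserved. The matrices $S$ and $M$ are multiplied by $t^2$, so by (4) the constant $C_1$ is multiplied by $t^{-2}\cdot t\cdot t^{-1}=t^{-2}$. The left side of (2) is positive and is multiplied by $t$. ∎

The same rescaling multiplies both $d_{\mathrm W}(Z,\widetilde Z)$ and $C_2$ by $t$. It therefore turns (1) into $d_{\mathrm W}(Z,\widetilde Z)\le t^{-3}C_1+C_2$. So (1) can hold for all models only if it holds without $C_1$, as Theorem 2 confirms.

The cause of the discrepancy is that derivatives in [3, Thm. 7.1] are taken with respect to a standard Gaussian input, whereas [2, Thm. 5] allows an arbitrary Gaussian input. To restore the normalisation, let $D_1^*$ and $D_2^*$ be the sums $D_1$ and $D_2$ formed from $(G,N)$ instead of $(g,W)$. Let $C_1^*$ be (4) with $D_1^*D_2^*$ in place of $D_1D_2$. The corrected estimate also follows from a coupling.

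**Proposition 4.** *Let $g\in\mathcal L(W)$ and $\lambda=\max\{\|P_p\|,\|\Sigma_U\|\}$. Then*

$$\mathcal W_2(Z,\operatorname{pr}Z)\le\sqrt{2n}\,D_2^*\le\frac{2}{3\sqrt n}\min\{C_1^*,\ \lambda^{3/2}C_1\}.$$

*In particular, (2) always holds with $C_1^*$ in place of $C_1$, and it holds as printed when $\lambda\le1$.*

*Proof.* Write $Z=\ell+R$, where $\ell$ is the $L^2$-projection of $Z$ onto the affine functions of $N$. Then $\ell$ is Gaussian, and $R$ is centred and uncorrelated with $\ell$. Let $R'\sim\mathcal N(0,\operatorname{Cov}R)$ be independent of $N$. The vector $\ell+R'$ has the law of $\operatorname{pr}Z$, so Lemma 1(b) gives

$$\mathcal W_2(Z,\operatorname{pr}Z)^2\le\mathbb E\|R-R'\|^2=2\,\mathbb E\|R\|^2\le\sum_i\mathbb E\|H_{G_i}(N)\|_F^2 .$$

Both $H_{g_i}(W)$ and $H_{G_i}(N)=\Sigma^{1/2}H_{g_i}(W)\Sigma^{1/2}$ vanish outside their leading $2n\times2n$ block. Hence $\|H_{G_i}\|_F\le\sqrt{2n}\,\|H_{G_i}\|$, which yields the first inequality. The same block structure gives $D_2^*\le\lambda D_2$.

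Let $s=\|S^{-1}\|^{-1}$ be the smallest eigenvalue of $S$. For $i\le n$ the function $g_i$ does not depend on $x_3$. Together with Jensen's inequality, this gives

$$s\le S_{ii}\le M_{ii}=\mathbb E\|\nabla G_i(N)\|^2\le\lambda\,\mathbb E\|\nabla g_i(W)\|^2 .$$

Therefore $\|M\|\ge s$, $D_1^*\ge n\sqrt s$ and $D_1\ge n\sqrt{s/\lambda}$. By (4), both $C_1^*$ and $\lambda^{3/2}C_1$ are at least $3nD_2^*/\sqrt2$. This is the second inequality. ∎

This argument does not reprove the general inequality of [3], which has no dependence on the input dimension. In the filtering model, the factor $\sqrt{2n}$ is absorbed by the $n$ gradient terms already present in $C_1$.

## VI. Numerical examples

The first example makes Proposition 3 concrete. Let $n=m=1$, $X_p\sim\mathcal N(0,\sigma^2)$, $U,V\sim\mathcal N(0,1)$, $f(x)=x^2/\sigma^2$ and $h=0$. From (6) we get $S=I$ and $M=\operatorname{diag}(5,1)$, and

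$$C_1=\frac{3\sqrt{10}}{\sigma^2}\Big[1+\big(1+8\sigma^{-2}+48\sigma^{-4}\big)^{1/4}\Big].$$

Here $\widetilde Z$ has the law of $\operatorname{pr}Z$. For every $\sigma$ we have $|\mathbb Ee^{\mathrm iX}|=5^{-1/4}e^{-1/2}$ and $|\mathbb Ee^{\mathrm i\widetilde X}|=e^{-3/2}$. Since $x\mapsto e^{\mathrm ix}$ is 1-Lipschitz,

$$d_{\mathrm W}(Z,\operatorname{pr}Z)\ge5^{-1/4}e^{-1/2}-e^{-3/2}>0.18 .$$

At $\sigma=20$ we have $C_1<0.05$, so (2) fails. Theorem 2 gives the valid bound $C_2=(8-2\sqrt3)^{1/2}\approx2.13$ for every $\sigma$.

The second example is the pair of growth models in [2, Sec. VI], whose values we quote without recomputing them. The reported bounds $C_1+C_2$ are $2267$ and $663$, with $C_2\approx\sqrt2$ in both cases. Theorem 2 lowers both bounds to about $1.4$. The reported marginal distances $d_{\mathrm W}(Y,\widetilde Y)$ are about $0.45$ and $0.48$, and they bound $d_{\mathrm W}(Z,\widetilde Z)$ from below. On these figures, the new bound is within a factor of roughly three of the true distance.

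## VII. Conclusion

The bound of Karvonen and Särkkä follows by generating $Z$ and $\widetilde Z$ from one standard Gaussian vector and applying the Poincaré inequality to their difference. This removes the term $C_1$, replaces $\mathcal W_1$ by $\mathcal W_2$, and requires neither second derivatives nor fourth moments. Like the original result, it concerns the joint distribution of state and measurement, and it does not control the error after conditioning on an observed value.
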